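# Sharp Time-Horizon Guarantees for Neural ODEs with Small Sobolev Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A Neural ODE whose vector field is uniformly close to that of a multistable target follows most target trajectories forever. Training, however, controls an average, such as the mean squared error of the field and its Jacobian. We determine for how long a $W^{1,p}$ error of size $\eta$ guarantees that most trajectories in $\mathbb R^n$ are tracked.

For a stable fixed point, the guarantee lasts forever if and only if $p>n-1$. For the mean-square loss this means $n\le2$. For continuous attractors and limit cycles, it lasts for a time of order $1/\eta$ if and only if $p>n-1$ and $p>n$, respectively. In all remaining cases it ends at time $(p/\kappa)\log(1/\eta)+O(1)$, where $\kappa$ is the rate at which the target contracts volume along the trajectory. The same leading-order law holds for chaotic attractors whose top Lyapunov exponent is at most $\kappa/p$.

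No choice of sampling distribution restores the infinite horizon for fixed points. We find the exact number of matched derivatives, and the sharp Lipschitz budget, that do.

## 1 Introduction

Infinite-horizon approximation theory asks when a model reproduces a dynamical system for all time. Ságodi and Park [1] formalize this as **$\varepsilon$-$\delta$ closeness**: the trajectory error stays below $\varepsilon$ forever, except on a fraction less than $\delta$ of the initial conditions. For Morse-Smale targets without periodic orbits, they show that every model with a small enough $C^1$ error has this property.

Their experiments minimize a different quantity,
$$\mathrm{MSE}(\hat f,f)+\mathrm{MSE}(D\hat f,Df),$$
which is a squared $W^{1,2}$ norm. This raises a basic question: **does the loss used in training certify the closeness proved in theory, and if not, for how long does it?**

Sobolev embedding bounds the uniform error only when $p>n$, which excludes the mean-square loss even in the plane. Below that exponent, three mechanisms compete:

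- **Barriers.** For $p>n-1$, the error is uniformly small on most hypersurfaces of any foliation. One such surface can confine a trajectory forever.
- **Focusing.** A dissipative target packs its trajectories into exponentially small volume, where an averaged loss hardly sees them.
- **Leakage.** For $p\le n-1$, a model can contain thin channels at almost no cost. These can carry the focused trajectories anywhere.

Leakage differs from the basin, phase and discretization errors of [1]. It can affect nearly the whole basin of a single hyperbolic fixed point.

### 1.1 Main Results (Informal)

The *certified horizon* $T^*(\eta)$ is the time up to which every model with $W^{1,p}$ error at most $\eta$ is $\varepsilon$-$\delta$ close to the target on a given basin.

> **Theorem FP** (Fixed Points; see Theorem 1). *If $p>n-1$, then $T^*=\infty$ for small $\eta$. Otherwise $T^*$ is logarithmic in $1/\eta$.*

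> **Theorem LC** (Limit Cycles; see Theorem 3). *If $p>n$, then $T^*\asymp1/\eta$. Otherwise it is logarithmic.*

> **Theorem CA** (Continuous Attractors; see Theorem 4). *If $p>n-1$, then $T^*\asymp1/\eta$. Otherwise it is logarithmic.*

One law describes all the logarithmic cases:

> **Theorem DL** (Dissipation Law; see Theorems 5 and 6). *The guarantee ends when the target has contracted volume by the factor $\eta^p$. This also holds for strongly dissipative chaos.*

### 1.2 Contributions

1. We find the **critical Sobolev exponent** for each of the three attractor types, including the endpoints.
2. We locate the **time of failure within a bounded window**, by a tracking estimate and a matching construction.
3. We show that for strongly dissipative chaos, **dissipation rather than the Lyapunov exponent** sets the horizon.
4. We settle whether **more derivatives, another sampling distribution, or a Lipschitz bound** restores the infinite horizon (Theorem 7).

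**Scope.** The results describe the worst model with a given loss, in any $C^1$-dense hypothesis class. They do not say which model an optimizer will find.

### 1.3 Related Work

The infinite-time guarantees of Hanson and Raginsky [2] and of [1] start from uniform approximation. Li and Matzakos [3] prove linear error growth near a limit cycle from uniform one-period accuracy and a contracting return map. The case $p>n$ of Theorem LC is of this familiar kind, and we include it only to complete the classification.

Derivative matching is known as Sobolev training [4], and Jacobian penalties improve long rollouts in practice [5, 6]. Park, Yang and Chandramoorthy [5] analyze this through shadowing, under the additional assumption that the errors are small along the model's own orbits. We determine what follows from the averaged loss alone.

Finite-time stability of flows under integral errors belongs to DiPerna–Lions theory [7, 8], which assumes a bound on the compression of volume. Our tracking estimate uses the same change of variables, but derives the compression bound from the loss through a stopping time.

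The idea of squeezing mass into thin sets and then moving it cheaply appears in work on Sobolev metrics on diffeomorphism groups [9, 10]. In particular, Jerrard and Maor [10] note that squeezed strips are cheap to move in $W^{s,p}$ when $sp<n-1$. Their fields depend on time, and squeezing is free because $s<1$. Our fields are autonomous and have one full derivative. Squeezing then has a cost, and its exact order determines the horizon.

## 2 Preliminaries

Let $X\subset\mathbb R^n$ be bounded, open and connected, with smooth boundary. The target $f$ is a $C^2$ field that points strictly inward on $\partial X$. We extend it to a compactly supported field on $\mathbb R^n$, with flow $\varphi_t$. The constant $L\ge1$ bounds $f$, its first two derivatives, and the Lipschitz constant of $\operatorname{div}f$. Write
$$J_t(x)=\det D\varphi_t(x)=\exp\int_0^t\operatorname{div}f(\varphi_sx)\,ds .$$

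**Definition 1 (Hypothesis class).** The class $\hat{\mathcal F}$ is any dense subset of $C^1(\bar X;\mathbb R^n)$. Tanh networks of arbitrary width are an example [11]. A model $\hat f\in\hat{\mathcal F}$ has flow $\hat\varphi_t$ and error $g=\hat f-f$.

**Definition 2 (Sobolev loss).** Throughout, $1<p<\infty$ and
$$\|g\|_{1,p}^p=\int_X\big(|g|^p+\|Dg\|^p\big)\,dx .$$
For $p=2$, this is the population version of the training loss of [1], up to constant factors.

We write $N_r(\Gamma)$ for the open $r$-neighborhood of a set $\Gamma$. Constants $c,C>0$ may change from line to line.

## 3 Certified Horizon

Fix a set $B\subset X$ of positive volume, and let $\mu$ be normalized Lebesgue measure on $B$. For $T\in[0,\infty]$, the **failure set** $\mathcal E_T(\hat f)$ consists of those $x$ whose model trajectory reaches $\partial X$ by time $T$ or satisfies
$$\sup_{0\le t\le T}|\hat\varphi_tx-\varphi_tx|\ge\varepsilon .$$
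For $B=X$, the condition $\mu(\mathcal E_\infty(\hat f))<\delta$ is $\varepsilon$-$\delta$ closeness.

**Definition 3 (Certified horizon).** Set
$$\Delta(\eta,T)=\sup\{\mu(\mathcal E_T(\hat f)):\hat f\in\hat{\mathcal F},\ \|\hat f-f\|_{1,p}\le\eta\},$$
$$T^*(\eta)=\sup\{T:\Delta(\eta,T)<\delta\}.$$

In the theorems, $\delta\in(0,1)$ is arbitrary, and $\varepsilon$ is fixed and sufficiently small in terms of the target and $\delta$. Asymptotics refer to $\eta\to0$. All lower bounds on $T^*$ hold for every $\varepsilon>0$.

## 4 Main Results

### 4.1 Target Classes

**Definition 4 (Elementary attractor).** A compact, connected, invariant $C^2$ submanifold $A\subset X$ of dimension $d$, without boundary, is an *elementary attractor* if for some $P>0$:

- $\varphi_P$ is the identity on $A$;
- for each $z\in A$, the matrix $D\varphi_P(z)$ has $n-d$ eigenvalues of modulus less than one, counted with multiplicity.

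It has type **FP** if $d=0$, type **LC** if $f$ has no zero on $A$, and type **CA** if $d\ge1$ and $f=0$ on $A$.

Type LC includes both single cycles and isochronous manifolds of cycles. We take $B$ to be the basin of $A$. Each $x\in B$ has a **dissipation rate**
$$\kappa(x)=-\lim_{t\to\infty}t^{-1}\log J_t(x),$$
which lies in a fixed interval $[\kappa_-,\kappa_+]\subset(0,\infty)$ by Lemma 8. It is constant for a single fixed point or cycle.

### 4.2 Fixed Points

**Theorem 1.** *Let $A$ have type FP, so that $\kappa=-\operatorname{tr}Df(A)$.*

1. *If $p>n-1$, then $\Delta(\eta,\infty)\to0$.*
2. *If $p\le n-1$, then $\Delta(\eta,\infty)=1$ for every $\eta>0$, and $T^*(\eta)=\frac p\kappa\log\frac1\eta+O(1)$.*

*Proof sketch* (full proof in App. D). Most model trajectories follow the target into a small neighborhood of $A$. If $p>n-1$, the error is uniformly small on some level set of a Lyapunov function, which they can never cross. Part 2 follows from Theorem 5.

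**Corollary 2.** *Suppose the basins of finitely many hyperbolic sinks fill $X$ up to a null set. Then the following holds if and only if $p>n-1$: for all $\varepsilon,\delta>0$, every model with sufficiently small $W^{1,p}$ error is $\varepsilon$-$\delta$ close to $f$.*

*Proof.* Apply Theorem 1 to each basin. ∎

**Example 1.** The damped Duffing system used in [1] is planar, so the mean-square loss certifies it forever. The eight-state system $\dot x_i=x_i-x_i^3$ in $\mathbb R^3$, also used there, has $\kappa=6$. The same loss certifies it only until $\frac13\log(1/\eta)+O(1)$.

### 4.3 Limit Cycles

**Theorem 3.** *Let $A$ have type LC.*

1. *If $p>n$, then $T^*(\eta)\asymp1/\eta$.*
2. *If $p\le n$, then $T^*(\eta)\asymp\log(1/\eta)$. For constant $\kappa$, $T^*(\eta)=\frac p\kappa\log\frac1\eta+O(1)$.*

*Proof sketch* (full proof in App. D). For $p>n$ the error is uniformly small, and the worst case is phase drift. For $p\le n$, a model can place sinks at isolated points at almost no cost. The focused trajectories stop there while the target keeps rotating.

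Thus the mean-square loss gives only a logarithmic guarantee even for the planar Van der Pol oscillator.

### 4.4 Continuous Attractors

**Theorem 4.** *Let $A$ have type CA.*

1. *If $p>n-1$, then $T^*(\eta)\asymp1/\eta$.*
2. *If $p\le n-1$, then $T^*(\eta)\asymp\log(1/\eta)$. For constant $\kappa$, $T^*(\eta)=\frac p\kappa\log\frac1\eta+O(1)$.*

*Proof sketch* (full proof in App. D). To corrupt a stored value, a trajectory must cross an interval of level sets of a first integral. For $p>n-1$, it crosses a fixed proportion of them at speed $O(\eta)$. Part 2 follows from Theorem 5.

## 5 The Dissipation Law

**Theorem 5.** *Let $A$ be an elementary attractor. Assume that $p\le n-1$, or that $A$ has type LC and $p\le n$. For every $\xi>0$ there is $R$ such that, for all small $\eta$ and all $T>0$,*
$$\mu\{\kappa T\ge p\log\tfrac1\eta+R\}-\xi\ \le\ \Delta(\eta,T)\ \le\ \mu\{\kappa T>p\log\tfrac1\eta-R\}+\xi .$$

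*Proof sketch* (full proof in App. B). While model trajectories track the target, their density is at most of order $e^{\kappa t}$. The error they encounter therefore has $L^p$ size $O(\eta e^{\kappa t/p})$.

Conversely, we pack the region occupied around time $T$ with disjoint flow tubes and collapse each tube toward its axis. This costs a constant times the total volume, which is $O(e^{-\kappa T})$. Diverting the axes costs arbitrarily little.

**Remark (Interpretation).** Stronger contraction shortens the certified horizon. When $p\le n-1$, the failure can be drastic: almost the entire basin can be sent to a neighborhood of any prescribed point (Lemma 11).

The law extends to attractors that are described only statistically.

**Theorem 6.** *Let $m$ be an invariant probability measure. Suppose that the set $B$ of points whose time averages converge weakly to $m$ has positive volume. Put*
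$$\kappa=-\int\operatorname{div}f\,dm,\qquad\lambda=\inf_{\tau>0}\frac1\tau\int\log\|D\varphi_\tau\|\,dm .$$
*If $\kappa>0$ and $p\le n-1$, then*
$$\frac1{\max(\kappa/p,\lambda)}\le\liminf_{\eta\to0}\frac{T^*(\eta)}{\log(1/\eta)}\le\limsup_{\eta\to0}\frac{T^*(\eta)}{\log(1/\eta)}\le\frac p\kappa .$$
*In particular, $T^*(\eta)\sim\frac p\kappa\log\frac1\eta$ whenever $\kappa\ge p\lambda$.*

The proof is in App. C.

**Example 2.** The classical Lorenz system has such a measure [12], with $\kappa=41/3$. For $p=2$, the horizon is at most $(6/41+o(1))\log(1/\eta)$. With the numerical value $\lambda\approx0.91$, this bound is attained. It is about $7.5$ times shorter than the usual Lyapunov estimate $\lambda^{-1}\log(1/\eta)$.

## 6 Stronger Losses

For $k\ge1$ and a finite Borel measure $\nu$ on $X$, let
$$\|g\|_{k,p,\nu}^p=\sum_{i=0}^k\int\|D^ig\|^p\,d\nu .$$

**Theorem 7.** *Let $f$ be smooth, let $A$ have type FP, and let $\hat{\mathcal F}$ be dense in $C^k(\bar X;\mathbb R^n)$. Define $\Delta$ using $\|\cdot\|_{k,p,\nu}$.*

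1. *If $kp>n-1$ and $\nu$ is Lebesgue measure, then $\Delta(\eta,\infty)\to0$.*
2. *If $kp\le n-1$, then $\Delta(\eta,\infty)=1$ for every $\eta>0$ and **every** $\nu$.*
3. *Let $k=1$ and $p\le n-1$, and let $\nu$ be Lebesgue measure. Admit only models with $\sup\|Dg\|\le\Lambda$, and put*
$$\mathfrak c(\Lambda)=\begin{cases}\Lambda^{p-n+1},&p<n-1,\\(\log\Lambda)^{1-p},&p=n-1.\end{cases}$$
*There are $c_1,c_2>0$ such that, for all large $\Lambda$, we have $\Delta(\eta,\infty)<\delta$ if $\eta^p\le c_1\mathfrak c(\Lambda)$, and $\Delta(\eta,\infty)=1$ if $\eta^p\ge c_2\mathfrak c(\Lambda)$.*

The proof is in App. E. Part 2 covers sampling along target trajectories, and even measures with an atom at the fixed point.

## 7 Discussion

**Summary.** A small Sobolev loss certifies any fixed finite horizon in every dimension (Lemma 10). Its long-time value depends on the dimension and on the attractor. With mean squares, matching $k$ derivatives certifies a stable fixed point forever exactly when $n\le2k$. In higher dimensions a Lipschitz bound can compensate. For $k=1$ and $n=3$, it suffices that $\eta^2\log\Lambda$ be small.

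**Limitations.** We treat the population loss, so sampling error is a separate issue. The unfavorable models contain thin structures that a training algorithm may avoid, and our results do not contradict the successful fits in [1]. Attracting manifolds with boundary are not covered. For weakly dissipative chaos, where $\kappa<p\lambda$, the bounds in Theorem 6 do not match, and we leave the constant open.

---

# Appendix

**Classical results versus our contributions.** We use the Sobolev embedding $W^{k,p}\subset L^\infty$ on an $m$-dimensional cube for $kp>m$, one potential estimate from [13], and standard measure theory. Lemmas 8, 9 and 12 are standard, and we prove them in the form we need. The main new ingredients are Lemmas 10 and 11. The selection of tubes in Lemma 11 adapts the usual proof of Vitali's covering theorem.

## A Background

We use the following fact several times.

**(R)** *On a compact subset of the basin of a hyperbolic sink, trajectories depend continuously on the initial point and on the field in the $C^0$ norm, uniformly for $t\ge0$.*

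Indeed, the sink lies in arbitrarily small ellipsoids on whose boundaries the field points strictly inward. Grönwall's inequality handles the bounded time needed to enter one of them.

**Lemma 8 (Basin structure).** *For an elementary attractor there is a $C^1$ retraction $\pi:B\to A$ that commutes with the flow. For $z\in A$, the matrix $D\pi(z)$ is a projection onto $T_zA$. We have $\kappa(x)=-P^{-1}\log J_P(\pi x)>0$. For each compact $K\subset B$ there are $M,c>0$ such that, for $x\in K$ and $0\le s\le t$,*
$$|\varphi_tx-\varphi_t\pi x|\le Me^{-ct},\qquad M^{-1}\le J_t(x)e^{\kappa(x)t}\le M,\qquad\|D\varphi_{t-s}(\varphi_sx)\|\le M .$$

*Proof.* Let $F=\varphi_P$. By compactness, $\|DF(z)^j-\Pi(z)\|\le C\theta^j$ on $A$ for some $\theta<1$, where $\Pi(z)$ is the spectral projection onto $T_zA$.

Expand $F^N(y)$ about the point $z\in A$ nearest to $y$. The point $z+\Pi(z)(y-z)$ is within $O(|y-z|^2)$ of $A$. So for a large fixed $N$, the map $F^N$ halves the distance to $A$ near $A$. Hence $B$ is open, and after enlarging $\theta<1$ we have $\operatorname{dist}(F^jx,A)\le C\theta^j$ on compact subsets of $B$. Since $|F(y)-y|\le C\operatorname{dist}(y,A)$, the sequence $F^jx$ converges at the same rate to a point $\pi x\in A$.

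This gives the first estimate. The second follows because $\operatorname{div}f$ is Lipschitz.

Next, $DF(F^jx)=DF(\pi x)+O(\theta^j)$ is a summable perturbation of a matrix with bounded powers. The discrete Grönwall inequality gives
$$DF^j(F^ix)=DF(\pi x)^j+O(\theta^i)$$
uniformly in $i$ and $j$. Applied on the closure of the forward orbit of $K$, this proves the third estimate. It also gives
$$DF^{i+j}(x)=\Pi(\pi x)DF^i(x)+O(\theta^i+\theta^j).$$
So $DF^j$ is locally uniformly Cauchy, $\pi$ is $C^1$, and $D\pi=\Pi$ on $A$. ∎

**Lemma 9 (Cheap cutoffs).** *Let $\Gamma$ be compact, with $\nu(N_r(\Gamma))\le Cr^m$ for small $r$, and let $kp\le m$. There are smooth functions with values in $[0,1]$ that equal $1$ near $\Gamma$, are supported arbitrarily close to $\Gamma$, and have arbitrarily small $\|\cdot\|_{k,p,\nu}$ norm.*

*Proof.* By mollification, choose $\chi_j$ equal to $1$ on $N_{2^{-j-1}}(\Gamma)$ and supported in $N_{2^{-j}}(\Gamma)$, with $\|D^i\chi_j\|\le C2^{ij}$ for $i\le k$. Derivatives of different $\chi_j$ are nonzero on disjoint sets. Therefore, for large $j$ and for $j_0\ge N$ with $N$ large,
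$$\|\chi_j\|^p_{k,p,\nu}\le C2^{j(kp-m)},\qquad\Big\|\frac1N\sum_{j=j_0}^{j_0+N-1}\chi_j\Big\|^p_{k,p,\nu}\le CN^{1-p}.\tag{1}$$
The last bound tends to zero. ∎

For Lebesgue measure and $k=1$, the lemma applies to points when $p\le n$ and to $C^1$ arcs when $p\le n-1$.

## B Proof of Theorem 5

### B.1 Tracking

The forward orbit of a compact subset of $X$ stays a positive distance $d_0$ from $\partial X$.

**Lemma 10 (Tracking).** *Let $K\subset X$ be compact, $M\ge1$ and $0\le a<\kappa/p$. Suppose that for $x\in K$ and $0\le s\le t\le T$,*
$$J_t(x)\ge M^{-1}e^{-\kappa t},\qquad\|D\varphi_{t-s}(\varphi_sx)\|\le Me^{a(t-s)} .$$
*Then every $C^1$ model with $\|g\|_{1,p}\le\eta$ satisfies*
$$\operatorname{vol}\big(K\cap\mathcal E_T(\hat f)\big)\le CM^{2p+1}e^{\kappa T}\eta^p .$$
*Here $C$ depends only on $n,p,L,\varepsilon$ and on positive lower bounds for $d_0$ and $\kappa/p-a$.*

For fixed $T$, every target satisfies the hypotheses with $a=0$, $\kappa=1$ and $M=e^{nLT}$.

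*Proof.* **Step 1: Stopping time.** Put $b=\kappa/p$, $\gamma=(b-a)/2$ and $\beta=a+\gamma$. Define
$$\rho=\min\Big\{\frac\varepsilon2,\frac{d_0}2,\frac\gamma{2ML}\Big\},\qquad w(t)=\rho e^{-\beta(T-t)},\qquad u(t)=\hat\varphi_tx-\varphi_tx .$$
Let $\tau(x)$ be the first time in $[0,T]$ at which
$$|u(t)|=w(t)\qquad\text{or}\qquad\int_0^t|\operatorname{div}g(\hat\varphi_sx)|\,ds=1,$$
and put $\tau=T$ if there is none. Up to time $\tau$, the model trajectory stays in $X$.

**Step 2: Compression.** For $t<\tau(x)$, Liouville's formula gives
$$\log\det D\hat\varphi_t(x)\ge\log J_t(x)-L\rho/\beta-1\ge\log J_t(x)-2 .$$
Since $\hat\varphi_t$ is injective, a change of variables shows that for every $h\ge0$,
$$\int_{K\cap\{\tau>t\}}h(\hat\varphi_tx)^p\,dx\le e^2Me^{\kappa t}\int_Xh^p .\tag{2}$$
Define
$$G(x)=\int_0^{\tau}e^{\beta(T-s)}|g(\hat\varphi_sx)|\,ds,\qquad H(x)=\int_0^\tau|\operatorname{div}g(\hat\varphi_sx)|\,ds .$$
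Minkowski's inequality and (2) yield
$$\|G\|_{L^p(K)}+\|H\|_{L^p(K)}\le(n+1)\gamma^{-1}(e^2M)^{1/p}e^{bT}\eta .\tag{3}$$

**Step 3: Trajectory error.** We have $\dot u=Df(\varphi_tx)u+r+g(\hat\varphi_tx)$, with $|r|\le L|u|^2/2$. For $t\le\tau$, variation of constants gives
$$|u(t)|\le M\int_0^te^{a(t-s)}\Big(\frac{L\rho}2w(s)+|g(\hat\varphi_sx)|\Big)ds\le w(t)\Big(\frac14+\frac M\rho G(x)\Big).$$
If $G(x)<\rho/(2M)$ and $H(x)<1$, neither stopping condition holds at time $\tau$. Then $\tau=T$, and $|u|\le\rho<\varepsilon$ on $[0,T]$. Chebyshev's inequality, (3) and $1/\rho\le CM$ give the stated bound for the remaining points. ∎

### B.2 Capture

Call a point *aperiodic* if it is neither fixed nor periodic.

**Lemma 11 (Capture).** *Let $p\le n$, $T\ge0$ and $\varrho>0$. Let $K\subset X$ be a nonempty compact set, almost every point of which is aperiodic, and put $V=\max_KJ_T$. There are $\hat f\in\hat{\mathcal F}$ and $K'\subset K$ with*
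$$\|\hat f-f\|_{1,p}^p\le C_0V,\qquad\operatorname{vol}(K\setminus K')\le C_0V,$$
*such that each model trajectory from $K'$ stays in some ball of radius $\varrho$ for all $t\ge T+4$. If $p\le n-1$, this ball can be centered at any prescribed $q\in X$. The constant $C_0$ depends only on $f$, $X$ and $p$.*

*Proof.* If $q$ is prescribed, shrink $\varrho$ so that the ball around $q$ lies in $X$.

**Step 1: Disjoint flow tubes.** For $x\in K$ and $s\in[0,1]$,
$$J_T(\varphi_sx)=J_T(x)\,J_s(\varphi_Tx)/J_s(x)\le e^{2nL}V .$$
So the compact set $\bigcup_{T\le t\le T+1}\varphi_tK$ has an open neighborhood $U\subset X$ with $\operatorname{vol}U\le CV$. Choose a compact set $Y\subset\varphi_TK$ of aperiodic points with $\operatorname{vol}(K\setminus\varphi_{-T}Y)\le V$.

For $y\in Y$, let the tube $Z(y,r)$ be the image of
$$\Psi_y(s,u)=\varphi_s(y+u),\qquad0\le s\le1,\quad u\perp f(y),\quad|u|\le r .$$
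In the coordinates $(|f(y)|s,u)$, the derivative of $\Psi_y$ on the axis is $D\varphi_s(y)$ composed with an isometry. We can therefore choose $r_0(y)\in(0,1]$ so that for all $r\le r_0(y)$:

- **(a)** $\Psi_y$ embeds a neighborhood of the cylinder, and $Z(y,r)$ lies in $U$ and contains no ball of radius $\varrho$;
- **(b)** in these coordinates, $D\Psi_y$ and its inverse have norm at most $2e^L$ on the cylinder;
- **(c)** $C_yr\le1$, where $C_y$ is the constant in (4) below.

Call such tubes admissible. Select admissible tubes $Z_j=Z(y_j,r_j)$ one at a time. Each must be disjoint from the earlier ones and have radius greater than half the supremum of the available radii. Stop if no tube is available. Since $|f|$ is bounded below on $Y$, property (b) and disjointness give $\sum_jr_j^{n-1}<\infty$.

Let $Y_N$ be the set of $y\in Y$ whose arc $\varphi_{[0,1]}y$ misses $Z_1,\dots,Z_N$. For such $y$, some admissible $Z(y,r)$ also misses them. This tube must meet a later $Z_j$, because either the selection stops or $r_j\to0$. For the first such $j$ we have $r<2r_j$. Thus $y$ lies within $(2+e^L)r_j$ of the arc $\varphi_{[-1,1]}y_j$, which has length at most $2L$. It follows that
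$$\operatorname{vol}Y_N\le C\sum_{j>N}r_j^{n-1}\longrightarrow0 .$$

Fix $N$ with $\operatorname{vol}(\varphi_{-T}Y_N)\le V$, and keep only the first $N$ tubes. Outside a set of volume $CV$, every $x\in K$ starts outside the tubes and reaches one by time $T+1$. Its first contact lies on an entrance disc $\{s=0\}$.

**Step 2: Funnels.** Put $\alpha=1-1/(2p)$ and $I=\int_0^1[z(1-z)]^{-\alpha}dz$. For small $\theta>0$, choose a smooth cutoff $\zeta_\theta$ that equals $1$ on $[\theta,1-\theta]$, is supported in $[\theta/2,1-\theta/2]$, and has $|\zeta_\theta'|\le4/\theta$. On the unit ball of $\mathbb R^{n-1}$ define
$$v_\theta(u)=-I\,[|u|(1-|u|)]^\alpha\,\zeta_\theta(|u|)\frac u{|u|}.$$
Its time-one map sends $\{|u|\le1-\theta\}$ into $\{|u|\le\theta\}$. Moreover,
$$\|Dv_\theta(u)\|^p\le C[|u|(1-|u|)]^{-1/2},$$
and the right side is integrable and independent of $\theta$.

Fix a smooth $\sigma\ge0$ supported in $(0,1/4)$, with integral $1$. In tube coordinates, $f=(1,0)$. Let $g_j$ be the pushforward of $(0,r_j\sigma(s)v_\theta(u/r_j))$. It is a $C^1$ field supported in the interior of $Z_j$. By (b) and the chain rule,
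$$|g_j|+\|Dg_j\|\le C\|Dv_\theta(u/r_j)\|+C_{y_j}r_j .\tag{4}$$
The last term collects the field itself and the terms containing $\sigma'$ or $D^2\Psi_{y_j}$. Each carries a factor $r_j$, and $C_{y_j}$ depends on neither $r_j$ nor $\theta$.

By (b) and (c), $\|g_j\|_{1,p}^p\le C\operatorname{vol}Z_j$. Hence
$$\Big\|\sum_{j=1}^Ng_j\Big\|_{1,p}^p\le C\operatorname{vol}U\le CV\qquad\text{for every small }\theta .\tag{5}$$
A trajectory that enters $Z_j$ with $|u|\le(1-\theta)r_j$ now reaches $s=1/2$ with $|u|\le\theta r_j$.

**Step 3: Diverting the axes.** We construct a $C^1$ field $g_0$, independent of $\theta$, with $\|g_0\|^p_{1,p}\le V$ and the following properties:

- It vanishes on the part $\{s\le1/2\}$ of every tube.
- The trajectory of $f+g_0$ from $\varphi_{1/2}y_j$ converges to a hyperbolic sink $q_j$ in an open ball $O_j$ of radius $\varrho$, and lies in $O_j$ from time $2$ on.
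- The closure of this trajectory misses the part $\{s\le1/4\}$ of every tube.

*Traps, for $p\le n$.* Let $O_j$ be centered at $q_j=\varphi_{3/4}y_j$. In tube coordinates, replace $(1,0)$ by
$$(1-\chi)(1,0)-\chi\,(s-\tfrac34,u),$$
where $\chi$ is a cutoff for the point $(3/4,0)$ from Lemma 9. The axis is invariant, and $\dot s>0$ on it for $s<3/4$. All three properties hold once the support of $\chi$ is small, and the cost is arbitrarily small.

*Channels, for $p\le n-1$.* Here $n\ge3$. Let every $O_j$ be the prescribed ball $O$ around $q$. By (a) and connectedness, the disjoint tubes do not cover $O$. Pick distinct points $q_j\in O$ outside them.

The complement of the tubes in $X$ is connected, since each tube is surrounded by a connected collar. As $n\ge3$, we can join $z_j=\varphi_1y_j$ to $q_j$ by disjoint embedded $C^2$ arcs $\Gamma_j\subset X$. We choose $\Gamma_j$ to meet the tubes only at $z_j$, to start along the orbit of $z_j$, and to end in a straight segment.

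By a partition of unity, choose a $C^1$ field $h$ near $\Gamma=\bigcup_j\Gamma_j$ with $h=f$ near each $z_j$ and $h(x)=q_j-x$ near each $q_j$. On $\Gamma_j\setminus\{q_j\}$, take $h$ to be nonzero, tangent and directed toward $q_j$. Make it fast enough that the trajectory from $z_j$ lies in $O$ from time $1$ on.

Set $g_0=\chi(h-f)$, where $\chi$ is a cutoff for $\Gamma$ from Lemma 9. Since $h=f$ near each $z_j$, the field $g_0$ vanishes on all tubes once the support of $\chi$ is thin enough. Its cost is arbitrarily small.

The compact set $\varphi_{[-T-1,0]}\Gamma$ is null, because it has dimension at most two. So we may also require that the points whose target orbits meet $\operatorname{supp}\chi$ during $[0,T+1]$ have volume at most $V$. Discard these points.

**Step 4: Choice of $\theta$ and of the model.** By (R), for small $\theta$ the conclusions of Step 3 hold for all trajectories that start on a core disc $\{s=1/2,\ |u|\le\theta r_j\}$.

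Consider the points whose target orbits meet a rim $\{s=0,\ (1-\theta)r_j\le|u|\le r_j\}$ during $[0,T+1]$. As $\theta\to0$, this set decreases to a null set. Choose $\theta$ so that it has volume at most $V$, and discard it as well.

Let $\tilde f=f+g_0+\sum_jg_j$. Each remaining point of $K$ follows its target orbit until it enters a tube, by time $T+1$. It then passes through the funnel, converges to $q_j$, and lies in $O_j$ from time $T+4$ on. By (5), $\|\tilde f-f\|^p_{1,p}\le CV$.

Take a compact set $K'$ of remaining points, losing volume at most $V$. By (R), every $\hat f\in\hat{\mathcal F}$ sufficiently $C^1$-close to $\tilde f$ has the required properties. ∎

### B.3 Full proof of Theorem 5

Choose a compact $K\subset B$ with $\mu(K)>1-\xi/2$, and take $M$ from Lemma 8.

**Upper bound.** Let $K_1=K\cap\{\kappa T\le p\log(1/\eta)-R\}$. If $K_1$ is nonempty, apply Lemma 10 to it with $a=0$ and rate $\max_{K_1}\kappa\ge\kappa_-$. This gives
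$$\operatorname{vol}(K_1\cap\mathcal E_T(\hat f))\le Ce^{-R},$$
with $C$ independent of $\eta$, $T$ and $R$. Now take $R$ large.

**Lower bound.** Let $K_2=K\cap\{\kappa T\ge p\log(1/\eta)+R\}$, which we may assume to be nonempty. Then $T\ge p\log(1/\eta)/\kappa_+$, so $T$ is large. Put $T'=T-4-P$. For large $R$,
$$\max_{K_2}J_{T'}\le Me^{\kappa_+(4+P)-R}\eta^p\le\eta^p/C_0 .$$
All fixed and periodic points of $B$ lie in the null set $A$. Apply Lemma 11 at time $T'$ with $\varrho=\varepsilon$. It gives a model with loss at most $\eta$. Apart from a set of volume $\eta^p$, each of its trajectories from $K_2$ stays in a ball of radius $\varepsilon$ for $t\ge T-P$. At those times $|\varphi_tx-\varphi_t\pi x|<\varepsilon$, provided $\eta$ is small.

If $p\le n-1$, center the ball at a fixed $q\in X\setminus A$. When $3\varepsilon\le\operatorname{dist}(q,A)$, the error at time $T$ is at least $\varepsilon$.

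If $A$ has type LC, take $8\varepsilon$ below the least diameter of an orbit in $A$. The target path over $[T-P,T]$ then has diameter at least $6\varepsilon$. If the error stayed below $\varepsilon$, this diameter would be at most $4\varepsilon$.

In both cases $\Delta(\eta,T)\ge\mu(K_2)-\eta^p/\operatorname{vol}B$, which proves the lower bound for small $\eta$. ∎

## C Proof of Theorem 6

Fix $\theta>0$ and put $\lambda_+=\max(\lambda,0)$. Choose $\tau$ so that the continuous function $\psi=\tau^{-1}\log\|D\varphi_\tau\|$ satisfies $\int\psi\,dm<\lambda_++\theta$. Split $[0,t]$ into blocks of length $\tau$ and average over the offset of the blocks. Submultiplicativity gives
$$\log\|D\varphi_t(y)\|\le3L\tau+\int_0^t\psi(\varphi_sy)\,ds .$$

By Egorov's theorem, there is a compact $K\subset B$ with $\mu(K)>\max(\delta,1-\delta)$ on which the time averages of $\psi$ and $\operatorname{div}f$ converge uniformly. Hence, for $x\in K$ and $0\le s\le t\le T$,
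$$|\log J_t(x)+\kappa t|\le\theta t+C,$$
$$\|D\varphi_{t-s}(\varphi_sx)\|\le Ce^{2\theta T}e^{(\lambda_++\theta)(t-s)} .$$

**Lower bound.** Apply Lemma 10 with $a=\lambda_++\theta$, rate $\kappa'=\max(\kappa,p\lambda)+2p\theta$, and $M=Ce^{2\theta T}$. The failure volume in $K$ is at most
$$C\eta^pe^{(\kappa'+(4p+2)\theta)T}.$$
Let $T=c\log(1/\eta)$ with $c<1/\max(\kappa/p,\lambda)$. If $\theta$ was chosen small enough, this volume tends to zero. So $\Delta(\eta,T)<\delta$ for small $\eta$.

**Upper bound.** Let $T=c\log(1/\eta)$ with $c>p/\kappa$. For small $\theta$, we have $\max_KJ_{T-4}=o(\eta^p)$. The fixed and periodic points of $B$ lie on at most one orbit, since any such orbit must be the support of $m$. They therefore form a null set.

The set $\varphi_1\bar X$ is a compact subset of $X$ and contains every target trajectory after time $1$. Fix $q\in X\setminus\varphi_1\bar X$, and assume $2\varepsilon\le\operatorname{dist}(q,\varphi_1\bar X)$. Lemma 11, at time $T-4$ with $\varrho=\varepsilon$, gives
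$$\Delta(\eta,T)\ge\mu(K)-o(1)>\delta .\qquad∎$$

## D Proofs of Theorems 1, 3 and 4

Theorem 5 with $\xi<\min(\delta,1-\delta)$ gives
$$\frac p{\kappa_+}\log\frac1\eta-C\le T^*(\eta)\le\frac p{\kappa_-}\log\frac1\eta+C .$$
Since $\Delta$ is monotone and $\xi$ is arbitrary, it also gives $\Delta(\eta,\infty)=1$. This proves part 2 of each theorem. It remains to prove part 1.

**Lemma 12 (Barriers).** *Let $p>n-1$. Let $h$ be a $C^1$ function near a compact set $S\subset X$, with $\nabla h\ne0$ on $S$. Put*
$$G_h(c)=\sup\{|g(y)|:y\in S,\ h(y)=c\},$$
*with value $0$ on empty levels. Then $\|G_h\|_{L^p(\mathbb R)}\le C\|g\|_{1,p}$.*

*Proof.* Cover $S$ by finitely many $C^1$ coordinate cubes in which $h$ is the last coordinate. On each $(n-1)$-dimensional slice, the $W^{1,p}$ norm bounds the supremum; this is trivial for $n=1$. Integrate the $p$-th power of this bound over the last coordinate. ∎

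**A trapping region.** Let $A$ have type FP or CA, and let $p>n-1$. By Lemma 8,
$$W(y)=\int_0^\infty|\varphi_ty-\pi y|^2\,dt$$
is $C^1$ on $B$ and vanishes exactly on $A$. It satisfies $f\cdot\nabla W=-|y-\pi y|^2$.

Fix a compact neighborhood $Q\subset B$ of $A$, and take all level and sublevel sets inside $Q$. Let $0<\omega<\min_{\partial Q}W$. Lemma 12, applied on $\{\omega/2\le W\le\omega\}$, gives a level in $(\omega/2,\omega)$ on which $|g|\le C_\omega\eta$. For small $\eta$, we have $\hat f\cdot\nabla W<0$ on that level. Therefore:

**(∗)** *A model trajectory that starts in $\{W<\omega/2\}$ stays in $\{W<\omega\}$ forever.*

**Proof of Theorem 1(1).** Choose $\omega$ with $\{W\le\omega\}\subset N_{\varepsilon/3}(A)$. Let $K\subset B$ be compact. There are $T_0$ and $\varepsilon'\le\varepsilon$ such that $N_{\varepsilon'}(\varphi_tK)\subset\{W<\omega/2\}$ for all $t\ge T_0$.

By Lemma 10, the error stays below $\varepsilon'$ until time $T_0$ on all of $K$ except a set of volume $O(\eta^p)$. By (∗), it stays below $2\varepsilon/3$ afterwards. Finally, $\mu(K)$ can be taken arbitrarily close to $1$. ∎

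**Proof of Theorem 3(1).** *Lower bound.* Take a compact $K\subset B$ with $\mu(K)>1-\delta$. Choose $\varepsilon'\le\varepsilon$ so that the closed $\varepsilon'$-neighborhood of its forward orbit lies in $B$. On this neighborhood, $|g|\le C\eta$ because $p>n$, and $D\varphi_t$ is uniformly bounded by Lemma 8. Differentiating $s\mapsto\varphi_{t-s}\hat\varphi_sx$ gives Alekseev's formula
$$\hat\varphi_tx-\varphi_tx=\int_0^tD\varphi_{t-s}(\hat\varphi_sx)\,g(\hat\varphi_sx)\,ds .$$
So the error is at most $C\eta t$ until it reaches $\varepsilon'$, and $T^*\ge c/\eta$.

*Upper bound.* Since $f$ has no zero on $A$, for small $\varepsilon$ there is $s_0>0$ with $|\varphi_{s_0}z-z|\ge4\varepsilon$ on $A$. For a suitable $c$, the field $(1+c\eta)f$ has loss at most $\eta/2$. At time $T=s_0/(c\eta)$, its flow equals $\varphi_{T+s_0}$. For small $\eta$, Lemma 8 shows that its error exceeds $2\varepsilon$ on a fixed compact set of measure greater than $\delta$. A sufficiently $C^1$-close model in $\hat{\mathcal F}$ fails on the same set. ∎

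**Proof of Theorem 4(1).** *Lower bound.* For $z\in A$, let $h^z=(h_1,\dots,h_d)$ be the components of $\pi(y)-z$ along an orthonormal basis of $T_zA$. These are first integrals of $f$, and they restrict to a chart of $A$ near $z$.

Choose a closed ball $D_z\subset Q$ around $z$, of radius at most $\varepsilon/3$, on which every $\nabla h_i$ is nonzero. Take it so small that $z$ is the only zero of $h^z$ in $A\cap D_z$. Then for some $\ell_z>0$,
$$\max(W,|h^z|_\infty)\ge4\ell_z\quad\text{on }\partial D_z .$$
Finitely many of the open sets $D'_z=\operatorname{int}D_z\cap\{|h^z|_\infty<\ell_z\}$ cover $A$. Take $\omega$ smaller than all the corresponding $\ell_z$.

Fix a compact $K\subset B$ with $\mu(K)>1-\delta/2$. By uniform convergence to $\pi x$, there are $T_0$ and $\varepsilon'\le\varepsilon$ with the following property. For each $x\in K$, the $\varepsilon'$-neighborhood of $\varphi_{[T_0,\infty)}x$ lies in one of the sets $D'_z\cap\{W<\omega/2\}$.

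By Lemma 10, outside a set of volume $O(\eta^p)$ the model stays $\varepsilon'$-close until time $T_0$. By (∗), it can then reach $\partial D_z$ only after some function $h=\pm h_i$ has crossed the interval $(\ell_z,4\ell_z)$.

By Lemma 12 on $D_z$ and Chebyshev's inequality, $G_h\le C\eta$ on a subset $\mathcal I$ of this interval with length at least $\ell_z$. Along the model trajectory, $\dot h=\nabla h\cdot g$. If the crossing is completed at time $t_1$ without leaving $D_z$, then
$$\ell_z\le\int_{T_0}^{t_1}\mathbf 1_{\mathcal I}(h)\,|\dot h|\,dt\le C\eta\,(t_1-T_0).$$
Both trajectories therefore remain in $D_z$ for a time $c/\eta$, and $T^*\ge c/\eta$.

*Upper bound.* For each $z\in A$, the polynomial $v\mapsto v\cdot D\pi(z)v$ is nonzero. By Fubini's theorem, some fixed $v$ satisfies $v\cdot D\pi(\pi x)v\ne0$ for $\mu$-almost every $x$. Choose a compact set $K$ of such points with $\mu(K)>\delta$. For small $\varepsilon$,
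$$|v\cdot D\pi(y)v|\ge c\qquad\text{whenever }x\in K\text{ and }|y-\pi x|\le2\varepsilon .$$

Take $\hat f\in\hat{\mathcal F}$ very close in $C^1$ to $f+c'\eta v$, with $c'$ chosen so that the loss is at most $\eta$. Since $D\pi\,f=0$, we have $|v\cdot D\pi\,\hat f|\ge cc'\eta/2$ on these balls.

Choose $T_0$ so that $|\varphi_tx-\pi x|\le\varepsilon$ for $x\in K$ and $t\ge T_0$. If some $x\in K$ has not failed by time $T$, then $v\cdot\pi(\hat\varphi_tx)$ is monotone on $[T_0,T]$, with speed at least $cc'\eta/2$. This function is bounded, so $T\le T_0+C/\eta$. ∎

## E Proof of Theorem 7

After an affine change of coordinates, $A=\{0\}$ and $x\cdot f(x)\le-c|x|^2$ on a ball $Q=\{|x|\le3\ell\}\subset B$. This alters all norms by bounded factors only.

**Positive statements.** The proof of Theorem 1(1) works with $W=|x|^2$. Apart from Lemma 10, it needs only one sphere, in a fixed shell, on which $|g|$ is below a fixed threshold. By Fubini's theorem, some sphere in the shell carries a $W^{k,p}$ norm of at most $C\eta$. If $kp>n-1$, Sobolev embedding on that sphere proves part 1.

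For part 3, put $m=n-1$ and cover the sphere by $m$-dimensional coordinate cubes. On each cube, [13, Lemma 7.16] gives
$$|g(y)|\le C\|g\|_{L^1}+C\int\|Dg(z)\|\,|z-y|^{1-m}\,dz .$$
Split the integral at $|z-y|=r\le1/2$. Use the Lipschitz bound inside and Hölder's inequality outside. This yields
$$\sup|g|\le C\Lambda r+C\,\mathfrak c(1/r)^{-1/p}\eta .$$
Take $r=\gamma/\Lambda$ with $\gamma$ small and fixed, so that $\mathfrak c(1/r)\asymp\mathfrak c(\Lambda)$. The right side is then below the threshold whenever $\eta^p\le c_1\mathfrak c(\Lambda)$ with $c_1$ small. For large $\Lambda$, this condition also makes $\eta$ small enough for Lemma 10.

**A channel at the sink.** Write $x=(x_1,x')$, and let
$$\Gamma=[0,\ell]e_1,\qquad\Sigma_w=\{-w\le x_1\le\ell+w,\ |x'|\le w\}.$$
Take a cutoff $\chi$ supported in the interior of $Q$ and equal to $1$ on $\Sigma_w$. Take a cutoff $\psi$ supported in the interior of $\Sigma_w$ and equal to $1$ near $\Gamma$. Define
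$$\tilde f=(1-\chi)f-\chi x+\ell\psi e_1 .\tag{6}$$

On $Q\setminus\Sigma_w$ we have $x\cdot\tilde f\le-\min(c,1)|x|^2$. So every trajectory from $B$ enters $\Sigma_w$. There $\tilde f=-x+\ell\psi e_1$, and $\Sigma_w$ is forward invariant.

Inside $\Sigma_w$, we have $\dot x'=-x'$ and $-x_1\le\dot x_1\le\ell-x_1$. The trajectory therefore approaches $\Gamma$, and eventually $\psi=1$ along it. It then converges to the hyperbolic sink $\ell e_1$. For small $\varepsilon$, fact (R) shows that every model close enough to $\tilde f$ fails on any given compact subset of $B$.

**Part 2.** Project $\nu$ onto $e_1^\perp$. By differentiation of measures, the projected measure has finite upper density at Lebesgue-almost every $b\in e_1^\perp$. For such $b$,
$$\nu(N_r(\Gamma+b))\le C_br^{n-1}\qquad\text{for small }r .$$
Given $\eta$ and a compact $K\subset B$, choose such a $b$ so small that $\|f(\cdot-b)-f\|_{k,p,\nu}<\eta/3$. Also require that $K-b\subset B$ and that the translated trajectories stay in $X$.

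By Lemma 9, we can choose first $\chi$, then $w$ and $\psi$, so that
$$\|(\tilde f-f)(\cdot-b)\|_{k,p,\nu}<\eta/3 .$$
The field $\tilde f(\cdot-b)$ sends all of $K$ to the sink $b+\ell e_1$. Approximate it in $C^k$ by a model in $\hat{\mathcal F}$. Since $\mu(K)$ can be arbitrarily close to $1$, we obtain $\Delta(\eta,\infty)=1$.

**Part 3, negative statement.** In (6), use the cutoffs $\chi_j$ of Lemma 9 for $\Gamma$, with $m=n-1$.

- If $p<n-1$, take $\chi=\chi_j$, $w=2^{-j-2}$ and $\psi=\chi_{j+3}$. By (1), the perturbation has Lipschitz constant at most $C2^j$, and the $p$-th power of its loss is at most $C2^{j(p-n+1)}$.
- If $p=n-1$, let $\chi$ be the average of the $\chi_j$ over $N\le j<2N$. Put $w=2^{-2N-1}$, and let $\psi$ be the average over $2N+2\le j<3N+2$. The two bounds become $C8^N$ and $CN^{1-p}$.

Choose the largest $j$ or $N$ for which the Lipschitz bound is at most $\Lambda/2$. Then $\|\tilde f-f\|_{1,p}^p\le C\mathfrak c(\Lambda)$. Approximating $\tilde f$ in $C^1$ by models in $\hat{\mathcal F}$ completes the proof. ∎
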